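# Correlation as cross-ownership: error driven liquidity provision in OTC financial markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A liquidity provider in an over-the-counter market centres its quotes on a noisy estimate of the true price, so its own pricing errors look like free price experiments. We ask what happens when competing providers learn their spreads from these errors with a policy gradient rule. In the Gaussian model of Cartea, Chang, Mroczka, and Oomen (2022), such a provider moves its spread, on average, exactly as if it owned a stake in each rival. The stake is the regression coefficient of the rival's error on its own. With equal error variances and a common correlation $\rho\in(0,1)$, the spreads of any number of providers converge almost surely to one pseudo collusive level. This holds from any starting point, provided step sizes decay at comparable Robbins–Monro rates and spread caps lie above that level. If the trader has no reservation price, the ratio of limiting to competitive profits increases without bound in the number of providers. If the trader has one, then as $\rho\to1$ the outcome is monopolistic unless the number of providers grows exponentially in $1/(1-\rho)$. In the same limit, equilibria of a fixed panel remain monopolistic when one provider optimises correctly and become competitive when two do.

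## 1 Introduction

Liquidity providers (LPs) in over-the-counter (OTC) markets set spreads without seeing their rivals' prices. Cartea, Chang, Mroczka, and Oomen (2022), henceforth CCMO, study LPs who delegate this task to multi-armed bandit algorithms. They find that pseudo collusion, a supra-competitive spread that persists although each LP would gain by leaving it, is possible but fragile. It fades when an algorithm is restarted, when different algorithms meet, or when a handful of LPs compete. They also find that bandits learn much more slowly than a likelihood method that uses the LP's realised pricing errors, but they examine that method for a single learner only.

This paper asks what happens when all LPs learn from their pricing errors. The attraction is clear. Even at a constant spread, an LP's quote is sometimes close to the true price and sometimes far from it. The LP can therefore see how its hit ratio varies with that distance without ever trying a different spread. The difficulty is that errors are correlated. When one LP is accidentally expensive, its rivals tend to be expensive too.

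We study the policy gradient rule that treats the LP's error as its exploration noise. It needs only the reward that a bandit observes. We obtain four results.

First, correlation acts as cross-ownership. For any non-degenerate Gaussian errors and at every profile of spreads, the expected update follows the gradient of the LP's own profit plus a fixed share of each rival's profit (Theorem 1).

Second, in the symmetric model of CCMO with correlation $\rho\in(0,1)$, the resulting game has a unique pure equilibrium. It is pseudo collusive, and it is optimal against the hit ratio curve that each LP observes there (Theorem 2).

Third, independent learners reach this equilibrium almost surely, for every number of LPs and from every starting point. We require step sizes of a common Robbins–Monro order and caps above the limit, but no stability condition on the market (Theorem 3).

Fourth, adding competitors is a weak remedy. Without a reservation price, the ratio of learned to competitive profits rises with every additional LP (Theorem 4). With one, and for $\rho$ near one, any fixed level of pricing efficiency requires exponentially many LPs (Theorem 5). In equilibrium, that limit is competitive with two correctly optimising LPs but not with one (Theorem 6).

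The idea that correlated price variation biases learning upwards is established. It appears in Cooper, Homem-de-Mello, and Kleywegt (2015), Hansen, Misra, and Pai (2021), and Lin and Sarıtaç (2025). Baek, Farias, and Wu (2026) interpret price correlation as a conduct parameter under linear demand. Wu and Zeevi (2026) show that persistent independent exploration restores competition under linear demand. The closest work is Light and Wang (2026), who show that correlated experiments lead to a conjectural variations equilibrium whose conjectures are regression coefficients. The first step of our Theorem 1 is the Gaussian form of their mechanism. Their convergence theorem requires a stability condition akin to diagonal dominance, and their comparison with Nash prices uses strategic complementarity. Neither property holds throughout the OTC model. With many LPs, spreads can be strategic substitutes and best responses arbitrarily steep (Theorem 4). Our proofs do without both properties.

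Weights on rivals' profits go back to Edgeworth (1881) and are the usual model of partial ownership (O'Brien and Salop, 2000). It is familiar that such weights and conjectural variations give the same first order condition at symmetric prices. Here they agree at all prices and for unequal LPs.

Section 2 recalls the model. Section 3 introduces the learning rule and the game it induces. Section 4 treats convergence, Section 5 the size and robustness of the effect, and Section 6 concludes. Proofs are in the appendices.

## 2 The OTC market model

We use the model of Oomen (2017) as specified by CCMO. There are $N\ge2$ LPs. In period $t$, LP-$i$ quotes a spread $s_i\ge0$ around $p_t^*+m_t^{(i)}$, where $p_t^*$ is the true price. The errors $m^{(i)}_t$ are jointly normal with mean zero, variance $\omega^2>0$ and pairwise correlation $\rho\in(0,1)$.

With probability $\delta>0$ the trader wants to buy ($D_t=1$) or sell ($D_t=-1$) one unit. The trader has reservation spread $s_T$ and pricing error $m_t^{(T)}\sim\mathcal N(0,\omega_T^2)$, where $\omega_T>0$. We allow $s_T=\infty$. Demand, the trader's error and the vector of LP errors are mutually independent and i.i.d. over time.

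When there is demand, the margins over the true price on the relevant side are

$$Q^{(i)}_t=\tfrac12 s_i+D_tm_t^{(i)},\qquad Q^{(T)}_t=\tfrac12 s_T+D_tm_t^{(T)}.$$

LP-$i$ trades if $Q_t^{(i)}$ is the smallest of these $N+1$ margins. Its reward $\pi_t^{(i)}$ is then $Q_t^{(i)}$, and otherwise zero. As in CCMO, the reward is observed at the end of the period. The expected trade valuation is $\mathbb V_i(s)=\mathbb E[\pi_t^{(i)}]$.

Let $\iota$ be the vector of ones. A *competitive spread* $s^*$ is one for which $s^*\iota$ is a Nash equilibrium. For $s_T<\infty$, a *monopolistic spread* $s^\dagger$ maximises $\mathbb V_i(s\iota)$, and the *pricing efficiency* of a common spread $s$ is

$$\mathcal E(s)=\frac{\mathbb V_i(s^\dagger\iota)-\mathbb V_i(s\iota)}{\mathbb V_i(s^\dagger\iota)-\mathbb V_i(s^*\iota)}.$$

A common spread is *pseudo collusive* if it exceeds $s^*$ and each LP has a profitable unilateral deviation.

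## 3 Error driven quoting

Suppose an LP believes that a quote with margin $q$ trades with some unknown but fixed probability $F(q)$. Such hit ratio curves are a standard object in dealer markets (see, e.g., Fermanian, Guéant, and Pu, 2016). The LP values the half-spread $x$ at

$$\widehat{\mathbb V}(x)=\mathbb E[(x+m)F(x+m)],\qquad m\sim\mathcal N(0,\omega^2). \tag{1}$$

The derivative is $\mathbb E[m\pi]/\omega^2$, and $m=\pi-x$ on every trade won. So $\pi(\pi-x)/\omega^2$ estimates the derivative without any knowledge of $F$. This is the REINFORCE estimator of Williams (1992), with the pricing error in place of deliberate randomisation.

> **Algorithm 1: error driven quoting**
>
> **Parameters:** a cap $\bar s_i<\infty$, an initial spread in $[0,\bar s_i]$, and step sizes $\gamma_{i,t}\ge0$.
>
> **for** $t=1,2,\dots$ **do:** quote $s_{i,t}$, observe $\pi_t^{(i)}$, and let $s_{i,t+1}$ be the point of $[0,\bar s_i]$ closest to
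> $$s_{i,t}+\gamma_{i,t}\,\pi_t^{(i)}\big(2\pi_t^{(i)}-s_{i,t}\big).$$

### 3.1 Correlation as cross-ownership

For the next theorem only, the LPs' errors may have any positive definite covariance matrix $\Sigma$.

**Theorem 1 (Cross-ownership)** *Let $\beta_{ij}=\Sigma_{ij}/\Sigma_{ii}$. At every profile of spreads,*

$$\mathbb E\big[\pi^{(i)}(2\pi^{(i)}-s_i)\big]=4\Sigma_{ii}\,\frac{\partial}{\partial s_i}\Big(\mathbb V_i(s)+\sum_{j\ne i}\beta_{ij}\mathbb V_j(s)\Big). \tag{2}$$

**Proof** See Appendix B.

The reason is a reciprocity in the model. When a trade passes from one LP to another, both are showing the same price, so one loses exactly what the other gains. Hence $\partial\mathbb V_i/\partial s_j=\partial\mathbb V_j/\partial s_i$. An LP that mistakes its rivals' co-movement for inelastic demand thus gives weight to the effect of its own spread on their profits.

### 3.2 Pseudo collusion

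In the model of Section 2, $\beta_{ij}=\rho$. We call the game with payoffs $\mathbb V_i+\rho\sum_{j\neq i}\mathbb V_j$ the *cross-ownership game*.

**Theorem 2 (Error driven equilibrium spread)** *For every $N\ge2$ and $\rho\in(0,1)$:*

*(a) The cross-ownership game has exactly one pure Nash equilibrium. It is a common spread $s^\circ$.*

*(b) A competitive spread exists. Every competitive spread satisfies $s^*<s^\circ$ and $\mathbb V_i(s^*\iota)<\mathbb V_i(s^\circ\iota)$. If $s_T<\infty$, then $s^\circ<s^\dagger$.*

*(c) At $s^\circ\iota$ each LP would gain by tightening slightly, so $s^\circ$ is pseudo collusive.*

*(d) Let $F(q)$ be the true probability at $s^\circ\iota$ that an LP trades, given demand and an own margin of $q$. Then $s^\circ/2$ is the unique maximiser of Eq. (1).*

**Proof** See Appendix B.

By part (d), a better estimate of the hit ratio curve would not help. An LP that knew the curve exactly and optimised against it would keep its spread.

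## 4 Convergence properties

Fix a deterministic sequence $\gamma_t>0$ with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. Each $\gamma_{i,t}$ may depend on the history before period $t$. We assume that, almost surely,

$$0<\liminf_t\gamma_{i,t}/\gamma_t\le\limsup_t\gamma_{i,t}/\gamma_t<\infty\qquad\text{for each } i. \tag{3}$$

**Theorem 3 (Global convergence)** *Let $N\geq2$ and $\rho\in(0,1)$. Suppose every LP uses Algorithm 1, with $\bar s_i>s^\circ$ and step sizes satisfying Eq. (3). Then, from any initial spreads, $s_{i,t}\to s^\circ$ almost surely for all $i$.*

*If $\gamma_{i,t}=g_i/t$, with constants $g_i$ above a threshold that depends only on the market parameters, then $s_{i,t}-s^\circ=O_P(t^{-1/2})$.*

**Proof** See Appendix B.

The convergence proof uses the recursion only for large $t$. Staggered starts and finitely many restarts therefore do not change the limit.

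To describe the main step, write $x=s/2$, $x^\circ=s^\circ/2$, $\partial_j=\partial/\partial x_j$ and

$$G_i(x)=\delta^{-1}\,\mathbb E\big[\pi^{(i)}(\pi^{(i)}-x_i)\big].$$

LP-$i$ tends to widen when $G_i>0$ and to tighten when $G_i<0$. The cross effects $\partial_jG_i$ have no fixed sign. However, their sign at the single point $x^\circ\iota$ controls enough of the dynamics everywhere.

**Proposition 1** *Let $\chi=\partial_2G_1(x^\circ\iota)$ and $x\in[0,\infty)^N$.*

*(a) Suppose $\chi\ge0$. If $\min_jx_j\le x^\circ$ and $x\ne x^\circ\iota$, then $G_i(x)>0$ for every tightest LP-$i$.*

*(b) Suppose $\chi<0$. If LP-$i$ is widest and $G_i(x)=0$, then $\partial_jG_i(x)<0$ for all $j\ne i$.*

**Proof** See Appendix B.

In case (a), the tightest spread is pushed up to $s^\circ$. In case (b), the region in which all LPs widen cannot be re-entered once it is left. Either property rules out cycles.

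## 5 Discussion

We first measure the effect in closed form. Let $\mu_N$ and $v_N$ be the mean and variance of the maximum of $N$ independent standard normal variables.

**Theorem 4 (No reservation price)** *Let $s_T=\infty$.*

*(a) The competitive spread is $s^*=2\omega\sqrt{1-\rho}\,(\mu_N+v_N/\mu_N)$, and*

$$s^\circ=s^*+\frac{2\omega\rho}{\mu_N\sqrt{1-\rho}},\qquad\frac{\mathbb V_i(s^\circ\iota)}{\mathbb V_i(s^*\iota)}=1+\frac{\rho}{(1-\rho)\,v_N}. \tag{4}$$

*(b) The profit ratio is strictly increasing in $N$ and tends to infinity.*

*(c) In the cross-ownership game, consider the slope at $s^\circ$ of an LP's best response to a common move by its rivals. It tends to $1$ as $\rho\to1$ with $N$ fixed, and to $-\infty$ as $N\to\infty$ with $\rho$ fixed.*

**Proof** See Appendix B.

Part (c) shows that both cases of Proposition 1 occur. Large panels have the best response instability that Theocharis (1960) found in Cournot markets.

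**Table 1: Competitive and learned spreads**

| $N$ | $s^*$ ($\rho=0.5$) | $s^\circ$ | profit ratio | $s^*$ ($\rho=0.95$) | $s^\circ$ | profit ratio |
|---|---|---|---|---|---|---|
| 2 | 0.376 | 0.752 | 2.5 | 0.119 | 2.378 | 28.9 |
| 5 | 0.328 | 0.511 | 3.2 | 0.104 | 1.200 | 43.5 |
| 7 | 0.348 | 0.505 | 3.6 | 0.110 | 1.053 | 49.5 |
| 20 | 0.427 | 0.541 | 4.6 | 0.135 | 0.818 | 69.9 |

*Note.* Values from Theorem 4 with $\omega=0.15$ and $s_T=\infty$. The error variance and the two correlations are those used by CCMO.

The absolute overcharge $s^\circ-s^*$ does fall with $N$, but only like $1/\sqrt{\ln N}$. Competitive profits fall faster.

With a reservation price we can compare against monopoly. Fix $\omega$, $\omega_T$ and $s_T<\infty$. Let $M(u)$ be the expected reward, per unit of demand, of an LP that has no rivals and quotes the half-spread $u$. By Lemma 2 in Appendix A, for each $\lambda\ge0$ the equation

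$$\omega M'(u)=\sqrt{2\lambda}\,M(u)$$

has a unique solution $u(\lambda)$. The point $u(0)$ maximises $M$, and $M(u(\lambda))$ decreases strictly to zero as $\lambda\to\infty$.

**Theorem 5 (Size of the panel)** *Let $s_T<\infty$ and $\rho\to1$, with $N\geq2$ varying so that $(1-\rho)\ln N\to\lambda\in[0,\infty]$. Then*

$$\mathcal E(s^\circ)\to1-\frac{M(u(\lambda))}{M(u(0))},$$

*where the right side is read as $1$ if $\lambda=\infty$.*

**Proof** See Appendix B.

For any fixed panel, competitive profits vanish as $\rho\to1$ while learned profits approach the monopoly level. Any fixed positive efficiency requires $N\ge e^{\varepsilon/(1-\rho)}$, for some $\varepsilon>0$ and all $\rho$ near one.

Finally we consider mixed panels. Fix a common cap $\bar s>2u(0)$. An *unbiased* LP maximises $\mathbb V_i$ over $[0,\bar s]$. An *error driven* LP maximises its cross-ownership payoff over $[0,\bar s]$, which is the same as being at rest under the mean dynamics of Algorithm 1.

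**Theorem 6 (Mixed panels)** *Fix $N\ge2$, $s_T<\infty$ and the type of each LP. A pure equilibrium exists for every $\rho\in(0,1)$. Along any sequence of pure equilibria with $\rho\to1$,*

$$\sum_i\mathbb V_i\to\begin{cases}\delta M(u(0)),&\text{if at most one LP is unbiased,}\\0,&\text{if at least two LPs are unbiased.}\end{cases}$$

**Proof** See Appendix B.

A lone unbiased LP takes the flow by undercutting very slightly, which does little to its rivals' hit ratio curves. Two unbiased LPs undercut each other. Theorem 6 concerns equilibria only, and we do not prove that learning converges in mixed panels.

An LP can remove the bias by adding independent Gaussian noise to its quote and using only that noise as the multiplier of its reward. It is not enough to add such noise and keep Algorithm 1. If all LPs do so with equal variance, they obtain the same model with a smaller but still positive $\rho$.

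## 6 Conclusion

CCMO give reasons why pseudo collusion among bandit algorithms is unlikely, and note that other algorithms may behave differently. Error driven quoting differs on three of their points.

1. Private prices offer no protection. The link between the LPs is the common part of their pricing errors.
2. The algorithms need not start together, start from the same spread, or use the same step sizes.
3. A handful of LPs does not remove the effect. The limit is pseudo collusive for every $N$.

Except for Theorem 1, these results assume symmetric errors. All of them assume Gaussian errors, continuous spreads and a non-strategic trader whose error is independent of the LPs' errors. They are asymptotic in time and do not say how many trades convergence takes in practice.

## A Auxiliary results

We set $\delta=1$, since it only scales valuations and drifts. We write $V_i$ for $\mathbb V_i$ as a function of half-spreads. Put $\sigma=\omega\sqrt{1-\rho}$ and $c=\omega\sqrt\rho$. Margins are distributed as $x_j+\sigma Z_j+cZ_0$, with independent standard normal $Z_0,\dots,Z_N$. Unless stated otherwise, we choose the price unit so that $\sigma=1$ and hence $\omega^2=1+c^2$.

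Let $\bar\Phi=1-\Phi$, let $\phi_c$ be the $\mathcal N(0,c^2)$ density, and let $r=\phi/\bar\Phi$. Define

$$A(q)=\Pr(Q^{(T)}>q),\qquad H(q)=qA(q),\qquad h(u)=\mathbb E\,H(u+cZ_0),$$

$$k_y(u)=\mathbb E\big[(u+cZ_0-y)H(u+cZ_0)\big]=(u-y)h(u)+c^2h'(u).$$

Put $r_j(u)=r(u-x_j)$, $S(u)=\prod_j\bar\Phi(u-x_j)$ and $\nu_i=r_iS$. Conditioning on $x_i+Z_i=u$ gives, for $j\neq i$,

$$V_i=\int h\nu_i,\quad T_{ij}:=\partial_jV_i=\int h\nu_ir_j,\quad G_i=\int k_{x_i}\nu_i,\quad\partial_jG_i=\int k_{x_i}\nu_ir_j. \tag{5}$$

Gaussian tails justify all differentiation under integrals.

A function has *pattern* $(+,-)$ if it is positive to the left of some $u_1\le\infty$ and negative to the right. Gaussian convolution preserves this pattern. Indeed, for finite $u_1$ and such a function $b$, the expression $e^{y^2/2-yu_1}\int\phi(u-y)b(u)\,du$ is strictly decreasing in $y$. Sign-change arguments of this kind are classical (Karlin, 1968).

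**Lemma 1** *The function $r$ is strictly increasing, strictly convex and strictly log-concave, and $r'<1$. Moreover, $r'$ is strictly log-concave.*

**Proof** Put $e=r-z$ and $w=1-r'$. These are the mean excess and the variance of a standard normal variable conditioned to exceed $z$, so both are positive. We have $r'=re>0$ and $(\ln r)''=e'=-w<0$. Differentiation gives

$$r''=(1-w)(e-w/e),\qquad\Delta:=(\ln r')''=1-2w-w/e^2,$$

$$\Delta'=r''(2+e^{-2})-2w^2/e^3.$$

At a zero of $\Delta$ we have $w=e^2/(1+2e^2)$, and therefore

$$\Delta'=\frac{2e^3(3+2e^2)}{(1+2e^2)^2}>0.$$

If $\Delta(z_0)\ge0$, it follows that $\ln r'$ is convex on $[z_0,\infty)$. Being negative, it is non-increasing there. Then $r'\le r'(z_0)<1$ on that half-line, contradicting $r(z)>z$. So $\Delta<0$ everywhere. If $r''(z_0)\le0$, concavity of $\ln r'$ gives the same contradiction. (The bounds $0<r'<1$ and $r''>0$ are due to Sampford, 1953.) ∎

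Since $r'$ is log-concave, $r'(z+d)/r'(z)$ is monotone in $z$. Consequently,

$$r(z+d)\text{ is a concave function of }r(z)\text{ if }d\ge0,\text{ and a convex one if }d\le0. \tag{6}$$

**Lemma 2** *(a) The function $h$ has one zero $u_0$. It is negative to the left of $u_0$, and $h'>0$ on $(-\infty,u_0]$. To the right, $h>0$ and $h'/h$ decreases strictly from $+\infty$, with limit $-\infty$ if $s_T<\infty$. Hence $h'-ah$ has pattern $(+,-)$ for every continuous, non-negative, non-decreasing function $a$. The same holds for $M$.*

*(b) Let $y>0$ and let $\nu$ be a positive function with $\int k_y\nu=0$. Let $f$ and $g$ be strictly increasing, with $k_yf\nu$ and $k_yg\nu$ integrable. If $g$ is a convex function of $f$, there is $\zeta>0$ such that*

$$\int k_y\,g\,\nu\ \ge\ \zeta\int k_y\,f\,\nu .$$

*The inequality is strict under strict convexity, and reversed if $g$ is a concave function of $f$.*

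**Proof** (a) Let $\tau^2=c^2+\omega_T^2$. Then $h=\tilde A\ell$, where

$$\tilde A(u)=\bar\Phi\Big(\frac{u-s_T/2}{\tau}\Big),\qquad\ell(u)=u-\frac{c^2}{\tau}\,r\Big(\frac{u-s_T/2}{\tau}\Big).$$

For $s_T=\infty$, take $\tilde A=1$ and $\ell(u)=u$. The function $\tilde A$ is positive, non-increasing and log-concave. By Lemma 1, $\ell$ is concave and its slope is bounded below by a positive constant. The claims follow from $h'=\tilde A'\ell+\tilde A\ell'$ and $h'/h=\tilde A'/\tilde A+\ell'/\ell$. The function $M$ is $h$ with $\omega$ in place of $c$.

(b) We have $k_y=\tilde A\,[\ell(\ell-y)+c^2\ell']$, which is positive for large $|u|$. Also, $k_y(u)$ has the sign of $B(u/c^2)$, where

$$B(\theta)=\int e^{\theta q}q(q-y)A(q)\phi_c(q)\,dq.$$

Since $B''-yB'=\int e^{\theta q}q^2(q-y)^2A\phi_c>0$, the function $B$ is strictly convex in the variable $e^{y\theta}$. So $\{k_y<0\}$ is a bounded interval $(u_1,u_2)$, and it is non-empty because $\int k_y\nu=0$.

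Choose $\zeta>0$ and $\zeta_0$ so that $g-\zeta f-\zeta_0$ vanishes at $u_1$ and $u_2$. In the convex case this function is non-positive between the two points and non-negative outside. Its product with $k_y$ is thus non-negative, and integration against $\nu$ proves the claim. The other cases follow in the same way. ∎

The next lemma applies whenever a group of LPs containing LP-$i$ shifts its spreads by a common amount. The factor $f$ describes the moving LPs and $g$ the others.

**Lemma 3** *Let $f$ be the product of $\phi$, finitely many translates of $\bar\Phi$, and possibly $r$. Let $g$ be a finite, possibly empty, product of translates of $\bar\Phi$. For $y\ge0$ put*

$$\Gamma(y)=\int k_y(u)f(u-y)g(u)\,du.$$

*(a) We have $\Gamma(0)>0$, and $\Gamma'(y)<0$ whenever $\Gamma(y)=0$. So $\Gamma$ has at most one zero, is positive before it, and is negative after it.*

*(b) A zero exists if $g=1$ and $f$ is $\phi$ times a non-empty product of translates of $\bar\Phi$.*

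**Proof** (a) Let $p(q)=A(q)\int\phi_c(q-u)f(u-y)g(u)\,du$. Then $\Gamma(y)=\int q(q-y)p$, so $\Gamma(0)>0$. With $\psi=\partial_y\ln p$,

$$\Gamma'(y)=-\int qp+\int q(q-y)\psi p. \tag{7}$$

Let $\mathbb E_q$ denote averaging over $u$ with density proportional to $\phi_c(q-u)f(u-y)g(u)$. Then $\psi(q)=\mathbb E_q[-(f'/f)(u-y)]$, and integration by parts gives

$$-(\ln p)'=-A'/A+\psi+\mathbb E_q[-g'/g].$$

The law of $u$ increases with $q$ in the likelihood ratio order, and $A$, $f$, $g$ are log-concave. So all three terms are non-decreasing in $q$, and

$$0\le\psi'\le-(\ln p)''\le c^{-2}+\omega_T^{-2}.$$

The last bound ensures that the boundary terms at infinity below vanish.

Suppose $\Gamma(y)=0$, so that $y>0$. Put $K(q)=\int_q^\infty a(a-y)p(a)\,da$. It vanishes at $\pm\infty$, and $K'=-q(q-y)p$. Hence there is $q_1\in(0,y)$ with $K<0$ to its left and $K>0$ to its right. Therefore

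$$\begin{aligned}\int q(q-y)\psi p=\int K\psi'&\le-\int_{q_1}^\infty K\,(\ln(qp))''=-\int_{q_1}^\infty(q-y)(qp)'\\&=(q_1-y)\,q_1p(q_1)+\int_{q_1}^\infty qp\ <\ \int_{q_1}^\infty qp.\end{aligned}$$

Finally, $K(q_1)=K(-\infty)$ gives $y\int_{-\infty}^{q_1}qp=\int_{-\infty}^{q_1}q^2p>0$. So $\int_{q_1}^\infty qp<\int qp$, and Eq. (7) is negative.

(b) Now $p(q)=A(q)\tilde f(q-y)$, where $\tilde f=f*\phi_c$. After normalisation, $\tilde f$ has a negative mean $-\mu$. By Prékopa (1973), $\tilde f$ is $\phi_\omega$ times a log-concave function, so $-(\ln p)''\ge\omega^{-2}$.

Normalise $p$ and let $\hat q$ be its mode. The identity $\int(q-\hat q)(-\ln p)'p=1$ gives $\int(q-\hat q)^2p\le\omega^2$. As $y\to\infty$, $(\ln p)'(q)\to\infty$ for each fixed $q$. So $\hat q$ tends to infinity, and so does the mean $\bar q$. Since $A$ is non-increasing, $\bar q\le y-\mu$. Thus $\int q(q-y)p\le\omega^2-\mu\bar q<0$ for large $y$. ∎

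By Lemma 3, $y\mapsto G_1(y\iota)$ has a unique positive zero. We define $x^\circ$ to be this zero.

**Lemma 4** *Let $x\in[0,\infty)^N$.*

*(a) If $G_i\le0$, then $x_i>0$ and $V_i>0$. If $V_i>0$, then $T_{ij}>0$ for all $j\ne i$.*

*(b) As a function of $x_i$, the derivative $\partial_iV_i$ has pattern $(+,-)$. Moreover, $\partial_iV_i\le0$ implies $V_i>0$.*

*(c) If $x_j>x_i$ and $G_i\le0$, then $G_j<0$.*

*(d) Let $x\ne x^\circ\iota$. If $x\ge x^\circ\iota$, every widest LP has $G_i<0$. If $x\le x^\circ\iota$, every tightest LP has $G_i>0$.*

**Proof** (a) The first claim follows from $G_i=\mathbb E[(\pi^{(i)})^2]-x_iV_i$. For the second, $r_j$ is increasing and $h$ changes sign at $u_0$, so $T_{ij}\ge r_j(u_0)V_i$.

(b) Let $S_{-i}=\prod_{l\ne i}\bar\Phi(u-x_l)$. Then $V_i$ is the Gaussian convolution of $hS_{-i}$, evaluated at $x_i$. The derivative $S_{-i}(h'-h\sum_{l\ne i}r_l)$ of this function has pattern $(+,-)$ by Lemma 2(a), which proves the first claim. Since $hS_{-i}>0$ on $(u_0,\infty)$, we have $V_i>0$ for all large $x_i$. If $\partial_iV_i\le0$, then $V_i$ decreases from that point on, so it is already positive.

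(c) Integration by parts in Eq. (5) gives $G_i=\int\nu_i\,(\omega^2h'-h\sum_{l\ne i}r_l)$. Put $b=\omega^2h'-h\sum_{l\ne i,j}r_l$. Then

$$G_i=\int Sr_ib-T_{ij},\qquad G_j=\int Sr_jb-T_{ij}. \tag{8}$$

Here $T_{ij}>0$ by (a), and $b$ has pattern $(+,-)$. By Lemma 1, $r_j/r_i$ is increasing and below one. If $b$ is positive everywhere, then $G_j<G_i\le0$. Otherwise let $\theta\in(0,1)$ be the value of $r_j/r_i$ where $b$ changes sign. Then $G_j\le\theta(G_i+T_{ij})-T_{ij}<0$.

(d) For $x\ge x^\circ\iota$, follow the profile $(\min\{x_j,y\})_j$ as $y$ rises from $x^\circ$ to $\max_jx_j$. For a widest LP, $G_i$ starts at zero. Between consecutive values of the $x_j$ it has the form of Lemma 3, so it turns negative and stays negative. For $x\le x^\circ\iota$, follow $(\max\{x_j,y\})_j$ as $y$ falls from $x^\circ$ to $\min_jx_j$. ∎

## B Proofs

**Proof of Theorem 1** Let $m\sim\mathcal N(0,\Sigma)$ and $Q=x+m$. Since $\pi^{(i)}$ is either zero or $x_i+m_i$, we have $\pi^{(i)}(\pi^{(i)}-x_i)=m_i\pi^{(i)}$. Differentiating the density of $Q$ gives $\nabla V_i=\Sigma^{-1}\mathbb E[m\,\pi^{(i)}]$. Hence

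$$G_i=\sum_j\Sigma_{ij}\,\partial_jV_i.$$

Now let $\Psi(x)=\mathbb E\int_0^{\min_jQ_j}H(q)\,dq$, an analogue of the surplus function of discrete choice theory (McFadden, 1981). It is smooth, being the Gaussian convolution of a function of polynomial growth. Ties have probability zero, so

$$\partial_i\Psi=\mathbb E\big[H(Q_i)\mathbb 1\{Q_i=\min_jQ_j\}\big]=V_i.$$

Therefore $\partial_jV_i=\partial_iV_j$. Substituting this, and $x=s/2$, gives Eq. (2). ∎

In the symmetric model this reads

$$G_i=\omega^2\Big(\partial_iV_i+\rho\sum_{j\ne i}T_{ij}\Big). \tag{9}$$

**Proof of Theorem 2** (a) LP-$i$'s marginal payoff is $G_i/\omega^2$. By Lemma 3(a) with $f=\phi$, a half-spread is a best response if and only if $G_i=0$. By Lemma 4(c), all the $G_i$ can vanish only on the diagonal. There they vanish exactly at $x^\circ\iota$.

(b) and (c) By Eq. (9) and Lemma 4(a), $\partial_iV_i(x^\circ\iota)<0$, so a small tightening is profitable. Since $H(q)\le A(0)q$ and the smallest error has negative mean, $V_i(0)<0$. By Lemma 4(b), $\partial_iV_i(0)>0$. So $\partial_iV_i(y\iota)$ vanishes for some $y\in(0,x^\circ)$, and by Lemma 4(b) this is a Nash equilibrium.

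At any competitive half-spread $x^*$ we have $x^*>0$, $\partial_iV_i=0$ and $V_i>0$. Then $G_i>0$ by Eq. (9), so $x^*<x^\circ$. Along the diagonal,

$$\frac{d}{dy}V_i(y\iota)=\frac{G_i}{\omega^2}+(1-\rho)\sum_{j\neq i}T_{ij}.$$

This is positive whenever $y\le x^\circ$ and $V_i>0$. So profits rise strictly from $x^*$ to $x^\circ$, and no maximiser of $V_i(y\iota)$ lies in $[0,x^\circ]$. For $s_T<\infty$ a maximiser exists, because $V_i(y\iota)\to0$ as $y\to\infty$.

(d) The residuals $m_j-\rho m_i$ are independent of $m_i$, so

$$F(q)=A(q)\Pr\big(m_j-\rho m_i>(1-\rho)(q-x^\circ)\text{ for all }j\ne i\big).$$

This function is decreasing, and log-concave by Prékopa (1973). So $(qF)'$ has pattern $(+,-)$, and so does $\widehat{\mathbb V}'$. Finally, $\widehat{\mathbb V}'(x^\circ)=G_i(x^\circ\iota)/\omega^2=0$. ∎

**Proof of Proposition 1** (a) If $x$ is on the diagonal, the claim follows from Lemma 3(a). Otherwise put $x'=x+(x^\circ-x_i)\iota$, and let $\nu^\circ$ be $\nu_i$ at $x^\circ\iota$. Then

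$$G_i(x')=\int k_{x^\circ}\,g\,\nu^\circ,\qquad g(u)=\exp\Big(\sum_{j\ne i}\int_{x^\circ}^{x'_j}r(u-a)\,da\Big).$$

All $x_j'\ge x^\circ$, with at least one strict inequality. By Eq. (6), the exponent is a strictly increasing convex function of $r(u-x^\circ)$, so $g$ is a strictly convex one. Lemma 2(b) and Eq. (5) give $G_i(x')>\zeta\chi\ge0$. Shifting all spreads back down preserves the positive sign by Lemma 3(a).

(b) Put $d_j=x_i-x_j\ge0$. If all $d_j=0$, then $x=x^\circ\iota$ and there is nothing to prove. Otherwise, for $t\in[0,1]$ define

$$f_t(z)=\phi(z)\prod_{j\ne i}\bar\Phi(z+td_j),\qquad\tilde r_j(z)=r(z+td_j),\qquad\langle g\rangle=\int k_y(y+z)f_t(z)g(z)\,dz.$$

By Lemma 3, $\langle1\rangle$ has a unique positive zero $y(t)$, at which $\partial_y\langle1\rangle<0$. By the implicit function theorem $y(t)$ is smooth. It satisfies $y(0)=x^\circ$ and $y(1)=x_i$. From now on we evaluate brackets at $y=y(t)$.

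Let $R(t)=\langle r\rangle$, so that $R(0)=\chi<0$. By Eq. (6) and Lemma 2(b),

$$\langle\tilde r_j\rangle\le\zeta_jR(t)\quad\text{for some }\zeta_j>0. \tag{10}$$

Next, $(r\tilde r_j)'/r'=\tilde r_j+\tilde r_j'\,r/r'$ is strictly increasing by Lemma 1. So $r\tilde r_j$ is a strictly convex function of $r$.

Suppose $R(t)=0$. Then $\langle\tilde r_j\rangle\le0$ by Eq. (10), and $\langle r\tilde r_j\rangle>0$ by Lemma 2(b). Also $\partial_y\langle r\rangle<0$, by Lemma 3(a) with $f=f_tr$. Since $\partial_tf_t=-f_t\sum_jd_j\tilde r_j$,

$$y'(t)=\frac{\sum_jd_j\langle\tilde r_j\rangle}{\partial_y\langle1\rangle}\ge0,\qquad R'(t)=y'(t)\,\partial_y\langle r\rangle-\sum_jd_j\langle r\tilde r_j\rangle<0.$$

A function that starts negative cannot have a negative derivative at its first zero. So $R(1)<0$. At $t=1$, Eqs. (5) and (10) give $\partial_jG_i(x)=\langle\tilde r_j\rangle<0$. ∎

**Proof of Theorem 3** *Step 1: limit paths.* We use the ODE method for projected algorithms (Kushner and Yin, 2003, Chapter 5). Before projection, the increment of $x_{i,t}$ is $\gamma_{i,t}(G_i(x_t)+\epsilon_{i,t})$. The $\epsilon_{i,t}$ are martingale differences with bounded conditional variance. As $\sum_t\gamma_{i,t}^2<\infty$, the series $\sum_t\gamma_{i,t}\epsilon_{i,t}$ converges almost surely. Fix an outcome on which this and Eq. (3) hold.

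Interpolate $x_t$ as a step function on the clock $\sum_{n<t}\gamma_n$. Each coordinate is the Skorokhod reflection, on $[0,\bar s_i/2]$, of its accumulated increments. This reflection map is continuous in the uniform norm (Kruk, Lehoczky, Ramanan, and Shreve, 2007). On late time windows of fixed length, the accumulated noise vanishes uniformly and the drift is bounded. So every sequence of time shifts tending to infinity has a subsequence along which the paths converge locally uniformly and the ratios $\gamma_{i,t}/\gamma_t$ converge weakly.

Let $\mathcal L$ be the compact set of limit points of $(x_t)$. It follows that each point of $\mathcal L$ equals $\xi(0)$ for a Lipschitz path $\xi:\mathbb R\to\mathcal L$ that satisfies, almost everywhere,

$$\dot\xi_i=\alpha_i(\tau)\,G_i(\xi),\qquad0<\alpha_-\le\alpha_i(\tau)\le\alpha_+<\infty, \tag{11}$$

except that $\dot\xi_i=0$ when $\xi_i$ is at its cap and $G_i>0$. The floor plays no role, since $G_i>0$ at $x_i=0$.

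Let $\underline x$ and $\overline x$ be the smallest and largest values of any coordinate on $\mathcal L$. Following Eq. (11) backwards in time shows two things:

- (i) where LP-$i$ attains $\overline x$, we have $G_i\ge0$;
- (ii) where LP-$i$ attains $\underline x$, we have $G_i\le0$ provided $\underline x<x^\circ$.

*Step 2: the case $\chi\ge0$.* By (ii) and Proposition 1(a), $\underline x\ge x^\circ$. By (i) and Lemma 4(d), $\overline x\le x^\circ$. So $\mathcal L=\{x^\circ\iota\}$.

*Step 3: the case $\chi<0$.* Let $\mathcal U=\{x\geq0:G_j(x)\ge0\text{ for all }j\}$. At any point of $\mathcal U$ other than $x^\circ\iota$, Lemma 4(d) gives $\min_jx_j<x^\circ$. At such a point every tightest LP is below its cap and has $G_i>0$. The last fact follows from Lemma 4(c) off the diagonal and from Lemma 3(a) on it.

We claim that $\mathcal U\cap\mathcal L\subseteq\{x^\circ\iota\}$. Suppose instead that $\xi(0)\in\mathcal U\setminus\{x^\circ\iota\}$, and put

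$$\tau_0=\inf\{\tau\le0:\xi([\tau,0])\subseteq\mathcal U\}.$$

All coordinates are non-decreasing on $(\tau_0,0]$. On that interval, therefore, $\min_j\xi_j\le\min_j\xi_j(0)<x^\circ$.

If $\tau_0=-\infty$, then $\xi(\tau)$ converges as $\tau\to-\infty$ to a point of $\mathcal U\setminus\{x^\circ\iota\}$. A tightest LP at that point has speed bounded away from zero for all early times. This contradicts convergence.

If $\tau_0$ is finite, let $x=\xi(\tau_0)\in\mathcal U\setminus\{x^\circ\iota\}$ and $I=\{i:G_i(x)=0\}$. By Lemma 4(c), every LP in $I$ is widest. As $\eta\downarrow0$, Eq. (11) gives:

- $\xi_j(\tau_0-\eta)-x_j=o(\eta)$ for $j\in I$;
- $\xi_j(\tau_0-\eta)-x_j\le0$ for $j\notin I$;
- $\xi_j(\tau_0-\eta)-x_j\le-\varepsilon\eta$ for a tightest LP-$j$ and some $\varepsilon>0$.

By Proposition 1(b) and a first order expansion, $G_i(\xi(\tau_0-\eta))>0$ for all $i\in I$ and all small $\eta>0$. The other $G_j$ remain positive by continuity. This contradicts the definition of $\tau_0$ and proves the claim.

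By (i) and Lemma 4(c), a point attaining $\overline x$ lies in $\mathcal U$. So $\overline x=x^\circ$. Then (ii) and Lemma 4(d) give $\underline x=x^\circ$.

*Step 4: the rate.* The Jacobian of $G$ at $x^\circ\iota$ is symmetric, with eigenvalues $\partial_1G_1+(N-1)\chi$ and $\partial_1G_1-\chi$. The first is negative by Lemma 3(a). Differentiating $G_j-G_i$ in Eq. (8) shows that the second equals

$$-\int Sr_i\,b\,(r'/r)(u-x^\circ)\,du.$$

This is negative, because $r'/r$ is positive and decreasing, $b$ has pattern $(+,-)$, and $\int Sr_ib=T_{ij}>0$. So for some $\varepsilon>0$, we have $(x-x^\circ\iota)\cdot G(x)\le-\varepsilon|x-x^\circ\iota|^2$ on a neighbourhood $\mathcal O$ of $x^\circ\iota$.

Put $Y_t=\sum_i(x_{i,t}-x^\circ)^2/g_i$ and $a=2\varepsilon\min_ig_i$. Projection does not increase $Y_t$. So for some constant $C$, whenever $x_t\in\mathcal O$,

$$\mathbb E_t[Y_{t+1}]\le(1-a/t)Y_t+C/t^2.$$

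If $a>1$, induction gives $\mathbb E[Y_t\mathbb 1\{x_n\in\mathcal O\text{ for }t_0\le n\le t\}]=O(1/t)$ for each large $t_0$. By almost sure convergence, the probability of staying in $\mathcal O$ after $t_0$ tends to one as $t_0\to\infty$. Hence $tY_t$ is bounded in probability. ∎

**Proof of Theorem 4** (a) Let $Z=\min_{1\le j\le N}Z_j$, which has mean $-\mu_N$ and variance $v_N$. Here $h(u)=u$. At $y\iota$, Eq. (5) gives

$$NV_i=y-\mu_N,\qquad N\partial_iV_i=\mathbb E[Z(y+Z)],\qquad NG_i=\mathbb E[Z(y+Z)]+c^2.$$

So $x^*=\mu_N+v_N/\mu_N$ and $x^\circ=\mu_N+(v_N+c^2)/\mu_N$. In these units $c^2=\rho/(1-\rho)$. Multiplying by $2\omega\sqrt{1-\rho}$ returns spreads in the original unit and gives Eq. (4).

(b) Let $\Lambda=-\ln\bar\Phi$. We have $\Lambda(z)/r(z)=\int_0^\infty r(z-a)/r(z)\,da$. By Lemma 1 this is strictly increasing. It is at most $1/(r(z)-z)$, which vanishes as $z\to-\infty$. So the inverse $J$ of $\ln\Lambda$ is increasing and strictly convex, with $J'(-\infty)=0$.

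If $e^X$ is standard exponential, then $Z$ has the law of $J(X-\ln N)$. For an independent copy $X'$, the distance $|J(X-\ln N)-J(X'-\ln N)|$ almost surely decreases strictly to zero in $N$. Its second moment is $2v_N$, so $v_N$ decreases strictly to zero. The third central moment $\vartheta_N$ of $Z$ tends to zero for the same reason.

(c) At $x^\circ\iota$ we have $N\sum_j\partial_jG_1=-\mu_N$, while

$$N\partial_1G_1=\operatorname{Cov}\big(Z(x^\circ+Z),Z\big)-(x^\circ-\mu_N)=-\mu_Nv_N+\vartheta_N-\frac{(1-v_N)(v_N+c^2)}{\mu_N}.$$

This is negative by Lemma 3(a). The slope in question is therefore $1-\mu_N/|N\partial_1G_1|$. The ratio $|N\partial_1G_1|/\mu_N$ tends to infinity as $c\to\infty$, and to zero as $N\to\infty$. ∎

In the last two proofs we return to the original price unit, so that $\sigma\to0$ and $c\to\omega$. Since $s_T<\infty$, both $H$ and $H'$ are Lipschitz.

**Proof of Theorem 5** With $Z$ as above, define

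$$W(u)=\mathbb E\,H\big(u+cZ_0+\sigma(Z+\mu_N)\big).$$

This is the total valuation at the common half-spread $u+\sigma\mu_N$. Since $v_N\le1$, we have $W\to M$ and $W'\to M'$ uniformly in $u$ and $N$. Also, the covariance of $Z$ with the integrand is $O(\sigma)$. At this common half-spread, therefore,

$$N\sigma\,\partial_iV_i=-\mu_NW+O(\sigma),\qquad NG_i=c^2W'-\sigma\mu_NW+O(\sigma^2). \tag{12}$$

By the first identity, the competitive total valuation tends to zero. By uniform convergence, the monopolistic total valuation tends to $M(u(0))$, and its maximiser in the variable $u$ tends to $u(0)$.

Let $u^\circ=x^\circ-\sigma\mu_N$. It is bounded above because $s^\circ<s^\dagger$. It is positive because $0<W(u^\circ)\le A(0)u^\circ$. Since $\mu_N\sim\sqrt{2\ln N}$, we have $\sigma\mu_N\to\omega\sqrt{2\lambda}$.

If $\lambda<\infty$, the second identity in Eq. (12) shows that every limit point of $u^\circ$ solves $\omega M'=\sqrt{2\lambda}M$. So $u^\circ\to u(\lambda)$ and $W(u^\circ)\to M(u(\lambda))$. If $\lambda=\infty$, the same identity gives $W(u^\circ)=O(1/(\sigma\mu_N))\to0$. ∎

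**Proof of Theorem 6** Both types of payoff are continuous, and quasi-concave in the LP's own spread by Lemmas 3(a) and 4(b). So a pure equilibrium exists by Kakutani's theorem.

Take a sequence of equilibria $x$ with $\rho\to1$, and put $y=\min_jx_j$. Then $\sum_iV_i=M(y)+o(1)$.

*Step 1: an upper bound on $y$.* Every LP has $G_i\ge0$. For an error driven LP this follows from its first order condition. For an unbiased LP, $G_i\le0$ would give $x_i>0$ and $T_{ij}>0$ by Lemma 4(a). Eq. (9) would then give $\partial_iV_i<0$, contradicting optimality.

Lemma 4(d) now gives $y\le x^\circ$, and $x^\circ\to u(0)$ by the previous proof. In particular, any LP with $x_i-y\to0$ is eventually below the cap.

*Step 2: expansions.* Let $P_i$ be the probability that LP-$i$ shows the best price among the LPs. Given this event, $Z_i$ has density proportional to

$$\phi(z)\prod_{j\ne i}\bar\Phi\big(z+(x_i-x_j)/\sigma\big).$$

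Its variance is at most one. Write its mean as $-a_i$. Likelihood ratio comparison with the minimum of $N$ standard normals gives $0\le a_i\le\mu_N+(x_i-y)/\sigma$. Comparison with the minimum of two gives $a_i\ge\mu_2$ if some rival has $x_j\le x_i$. So, along any bounded sequence of profiles with $x_i-y\to0$,

$$\frac{V_i}{P_i}=M(y)+o(1),\qquad\frac{G_i}{P_i}=\omega^2M'(y)+o(1),\qquad\frac{\sigma\,\partial_iV_i}{P_i}=-a_i\frac{V_i}{P_i}+O(\sigma). \tag{13}$$

*Step 3: at least two unbiased LPs.* A tightest LP is below the cap, so it has $V_i>0$ by Lemma 4(a) or 4(b). Hence $\liminf M(y)\ge0$. As $M(0)<0$, this also gives $y>0$ eventually.

Some unbiased LP-$i$ has a rival quoting $y$. Since its optimal half-spread is at least $y$, Lemma 4(b) gives $\partial_iV_i\ge0$ at the profile in which it quotes $y$ instead. There $a_i\ge\mu_2$, so Eq. (13) gives $\limsup M(y)\le0$. Thus $M(y)\to0$.

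*Step 4: at most one unbiased LP.* Suppose $y\to y_\infty<u(0)$ along a subsequence, so that $M'(y_\infty)>0$. By Eq. (13), an error driven LP with $x_i-y\to0$ along a further subsequence would have $G_i>0$ below its cap, which is impossible. So for some $\varepsilon>0$, all error driven LPs eventually quote at least $y+\varepsilon$.

The tightest LP is then the only unbiased one, and it earns $M(y)+o(1)$. Choose $0<\eta<\min\{\varepsilon,u(0)-y_\infty\}$. By quoting $y+\eta$ it would earn $M(y+\eta)+o(1)$, which is strictly more in the limit. This contradiction shows that $y\to u(0)$. ∎
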